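\documentclass[onecolumn,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Cd}{C_{\rm dig}}
\newcommand{\RCF}{R_{\rm CF}}

\begin{document}
\title{A Coherent Lattice Compress-and-Forward Scheme and the High-SNR Capacity of Digital Relaying with a Weak Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the lattice Compress-and-Forward (CF) rate of Song and Devroye can be raised by a digital relay, in three regimes of the full-duplex Gaussian relay channel. We call a relay digital if its codebook has finite rate and its codeword can be recovered from the message and the destination's output. We first give a nested lattice scheme in which the relay decodes nothing, yet transmits coherently with the source. We then prove an upper bound for all digital codes, under an explicit condition on the signal-to-noise ratios (SNRs). The two meet at high SNR, at a rate that exceeds the CF rate by a positive constant. This holds for all powers if the ratio of relay to destination noise variance is at least $3+2\sqrt2$, and for any ratio above $1$ if the relay power is large enough. At finite SNR, with a sufficiently strong direct link, the largest digital gain over CF is of order $N_2^{-3}$ for large relay noise $N_2$, and $P_2^{-3}$ for large relay power $P_2$. The lattice scheme attains both orders. The upper bounds do not cover analog relays.
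\end{abstract}

\section{Introduction}

Nested lattice codes reproduce many rates that were first obtained with Gaussian random codes. For the three node relay channel, Song and Devroye \cite{SD11} showed this for the Compress-and-Forward (CF) rate of Cover and El Gamal \cite{CEG}. Their relay sends a lattice codeword, which the destination decodes and removes. It is natural to ask for the best rate that any scheme of this kind can reach. We answer this at high SNR for a relay that hears the source sufficiently less well than the destination does.

{\bf Lattice codes for relaying.} Lattice codes achieve the capacity of the Gaussian channel \cite{EZ} and the Gaussian Wyner-Ziv function \cite{ZSE}. They also achieve the Decode-and-Forward (DF) and CF rates of the relay channel \cite{SD13}, and come within a constant of the capacity of relay networks \cite{OD}. In the lattice CF scheme the source and relay inputs are independent, so their powers simply add at the destination.

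{\bf Rates above the classic CF rate.} Time sharing and linear relaying \cite{EMZ}, and mixtures of DF and CF \cite{CEG,CMG,LGY}, improve on CF for some channel parameters. The closest antecedent of our scheme is due to Kang and Ulukus \cite{KU}. They proposed a Markov code at the source so that a compressing relay can stay correlated with it, and suggested that this might beat CF. Transmitting a function of the quantized observation also appears in hybrid coding \cite{MLK}.

{\bf Upper bounds.} Wu, Barnes and \"Ozg\"ur \cite{WBO} improved the cut-set bound for a relay with a separate noiseless link. Bai, Wu and \"Ozg\"ur \cite{BWO} rederived this by optimal transport. El Gamal, Gohari and Nair \cite{EGN} improved the cut-set bound for every full-duplex Gaussian relay channel with nonzero gains. These bounds apply to all codes but leave a gap to the known achievable rates. We build on the coupling of \cite{BWO}, which we apply to an observation lying between the source and the relay.

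{\bf Contribution and paper organization.} Section \ref{sec:prelim} defines digital codes and their capacity $\Cd$. Section \ref{sec:scheme} gives the lattice scheme (Theorem \ref{thm:ach}). Section \ref{sec:conv} bounds $\Cd$ when the direct link is strong enough (Theorems \ref{thm:quant} and \ref{thm:conv}). Section \ref{sec:opt} contains the main result, Theorem \ref{thm:main}: for fixed powers $P_1,P_2$ and a fixed noise ratio $r=N_2/N_3$ above an explicit threshold,
\[
\Cd=\frac12\log\Big(\frac{P_1}{N_2}+\frac{P_1}{N_3}\Big)-\frac12\log\min_{0\le\rho<1}\left[\frac1{1-\rho^2}+\frac{P_1}{r(P_1+P_2+2\rho\sqrt{P_1P_2})}\right]+o(1)
\]
as $N_3\to0$, and lattices achieve it. The rate of \cite{SD11} corresponds to $\rho=0$, which is never the minimizer. The same limit appears to be reachable with the random codes of \cite{CMG}, if the relay decodes part of the message. What is new is that no digital code does better, and that lattices attain it with no decoding at the relay. Theorem \ref{thm:cubic} finds the exact order of the digital gain over CF in two finite-SNR regimes, again with a strong direct link. We do not determine the capacity over unrestricted codes.

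\section{Preliminaries on nested lattice codes and the relay channel}
\label{sec:prelim}

Logarithms are natural, and $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. For a lattice $\Lambda\subset\mathbb R^n$, let $Q_\Lambda$ be the nearest-point map and $x\bmod\Lambda=x-Q_\Lambda(x)$. A {\it dither} is a vector uniform on the Voronoi cell. Its power per dimension is the {\it second moment} of $\Lambda$. We call a sequence of lattices {\it good} if it is good for both coding and mean squared error quantization in the sense of \cite{OE}. We use the following facts.

\begin{itemize}
\item {\it Crypto lemma} \cite{EZ}. If a dither $U$ is independent of $x$, then $(x+U)\bmod\Lambda$ is a dither independent of $x$.
\item {\it Existence} \cite[Thm.~2]{OE}. For $a>a'>0$ there are good nested lattices $\Lambda\subseteq\Lambda'$ whose second moments tend to $a,a'$, with $\frac1n\log|\Lambda'/\Lambda|\to\frac12\log(a/a')$. Their cell volumes, raised to the power $2/n$, tend to $2\pi ea$ and $2\pi ea'$.
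\item {\it Mixed noise} \cite[Def.~4, Thm.~3, Cor.~2]{OE}. Let $Z$ be a fixed linear combination of independent white Gaussian vectors and dithers of good lattices, with $\frac1nE\|Z\|^2\to\sigma^2<a$. Then $\Pr\{\|Z\|^2>na\}\to0$. Also $\Pr\{Q_\Lambda(Z)\ne0\}\to0$ for good $\Lambda$ with second moment tending to $a$.
\item {\it Kolmogorov-Szeg\H{o} formula.} Consider linear estimation of one sample of a stationary process from its own past and from the whole of a second, jointly stationary, process. The least mean squared error is $\exp\av{\log\Phi}$, where $\Phi$ is the spectrum of the first process after its projection on the second is removed.
\end{itemize}

{\bf The channel.} The source, relay and destination are Nodes 1, 2 and 3, and
\[
Y_2=X_1+Z_2,\qquad Y_3=X_1+X_2+Z_3 .
\]
The noises are independent, white and Gaussian with variances $N_2,N_3$. Codes are deterministic and the message is uniform. The $i$-th relay symbol is a function of $Y_2^{i-1}$. Every word sent by Node $k$ has power at most $P_k$. Put
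\[
S_{12}=\frac{P_1}{N_2},\quad S_{13}=\frac{P_1}{N_3},\quad S_{23}=\frac{P_2}{N_3},\quad
\gamma(\kappa)=\frac1{N_3}+\frac{1-\kappa}{N_2},\quad
\kappa_0=\frac{1+S_{12}+S_{13}}{1+S_{12}+S_{13}+S_{23}} .
\]
The rate $\RCF$ of \cite[Thm.~2]{SD11} satisfies
\begin{equation}
e^{2\RCF}=1+S_{13}+\frac{S_{12}S_{23}}{1+S_{12}+S_{13}+S_{23}}=1+\gamma(\kappa_0)P_1=\kappa_0(1+S_{13}+S_{23}).
\label{eq:CF}
\end{equation}

{\bf Digital codes.} A sequence of codes of length $n\to\infty$ is {\it digital} if
\begin{itemize}
\item the relay's word $X_2^n$ takes at most $e^{Kn}$ values, for some finite $K$; and
\item $X_2^n$ can be recovered from the message and $Y_3^n$ with vanishing error probability.
\end{itemize}
Let $\Cd$ be the supremum of the rates achievable by digital codes. The relay may know the source's codebook and process its observation in any strictly causal way. DF, CF, their lattice versions, and mixtures in which the destination decodes the relay's codewords are digital. Linear relaying is not. The message acts on the channel only through $X_1^n$, so Fano's inequality gives, for digital codes,
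\begin{equation}
H(X_2^n\mid X_1^n,Y_3^n)=o(n).
\label{eq:dig}
\end{equation}

\section{Lattice coding for coherent Compress-and-Forward}
\label{sec:scheme}

The source correlates its successive blocks, so that the relay can predict the next block from the earlier ones. The relay transmits this prediction. It forms the prediction from {\it quantized} observations, which lets the destination remove it exactly.

\begin{thm}
\label{thm:ach}
Let $0<\kappa<1$, $M=N_2/(1-\kappa)$ and $\gamma=\gamma(\kappa)$. Let $\Phi_1,\Phi_V$ be continuous, even, nonnegative functions on $[-\pi,\pi]$. Let $G(\omega)=\sum_{k\ge1}g_ke^{-ik\omega}$ have real, absolutely summable coefficients, and put
\[
\Phi_3=|1+G|^2\Phi_1+|G|^2M+\Phi_V+N_3 .
\]
Suppose that $\av{\Phi_1}\le P_1$, that $\av{|G|^2(\Phi_1+M)+\Phi_V}\le P_2$, and that
\begin{equation}
\av{\log(1+\gamma\Phi_1)}<\av{\log(\kappa\Phi_3/N_3)} .
\label{eq:cond}
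\end{equation}
Then every $R<\frac12\av{\log(1+\gamma\Phi_1)}$ is achieved by digital nested lattice codes with lattice decoding.
\end{thm}

We prove Theorem \ref{thm:ach} in the rest of this Section. The decoder uses decision feedback across blocks, an idea taken from \cite{GV}.

\medskip
{\bf Three linear estimators.} Since \eqref{eq:cond} is strict, we may scale $\Phi_1,\Phi_V,G$ down slightly and approximate them uniformly by trigonometric polynomials. We may thus assume that both power constraints are strict and that $G$ has finitely many taps. By the Fej\'er-Riesz theorem, $\Phi_1=|A|^2$ and $\Phi_V=|F|^2$ for real causal filters $A,F$ with finitely many taps $a_k,f_k$.

Let $D=\kappa M=M-N_2$. Take uncorrelated white scalar sequences $T,V,E_q,Z_2,Z_3$ with variances $1,1,D,N_2,N_3$, and set
\begin{equation}
X_1=AT,\qquad \widehat Y=X_1+Z_2+E_q,\qquad X_2=G\widehat Y+FV,\qquad Y_3=X_1+X_2+Z_3 .
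\label{eq:model}
\end{equation}
Then $Y_3$ has spectrum $\Phi_3$, and $Y_3-FV$ has spectrum $\Phi_0=\Phi_3-\Phi_V$. Let $e_V$, $e_Q$ and $e_T$ be the least errors in linearly estimating one sample of $V$, $\widehat Y$ and $T$, respectively. Each estimate uses the past of its own sequence, together with all of $Y_3$, of $(Y_3,V)$, and of $(Y_3,V,\widehat Y)$, respectively.

The spectral matrix of $(\widehat Y,X_1+Z_3)$ has determinant $MN_3(1+\gamma\Phi_1)$. Adding $G\widehat Y$ to the second component leaves the determinant unchanged. Hence
\[
\log e_V=\av{\log\frac{\Phi_0}{\Phi_3}},\qquad
\log e_Q=\av{\log\frac{MN_3(1+\gamma\Phi_1)}{\Phi_0}},\qquad
\log e_T=-\av{\log(1+\gamma\Phi_1)} .
\]
Thus \eqref{eq:cond} says exactly that $e_Qe_V<D$. We may assume $e_T<1$. Fix a small $\epsilon>0$. Choose $L$, at least the length of each filter, so that each of the three errors is attained within $\epsilon$ by an estimator using only samples at distance at most $L$.

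{\bf Lattice codebook construction.} We use three good nested pairs in dimension $n$.
\begin{itemize}
\item Source codebook: $\Lambda_T\subseteq\Lambda_T'$, with second moments tending to $1$ and $e_T+2\epsilon$.
\item Relay codebook: $\Lambda_V\subseteq\Lambda_V'$, with second moments tending to $1$ and $e_V+2\epsilon$.
\item Quantization codebook: $\Lambda_Q\subseteq\Lambda_Q'$, with second moments tending to $e_Q+2\epsilon$ and $D$.
\end{itemize}
The last two choices apply if $e_Q\ge D$. In that case $e_V<1$, and $|\Lambda_Q'/\Lambda_Q|\le|\Lambda_V'/\Lambda_V|$ for small $\epsilon$ and large $n$. If $e_Q<D$, take $2\epsilon<D-e_Q$. Then let $\Lambda_Q=\Lambda_Q'$ have second moment tending to $D$, and $\Lambda_V=\Lambda_V'$ second moment tending to $1$.

{\bf Encoding.} There are $B$ blocks of length $n$. Let $\mathcal J=\{2L+1,\dots,B-L-1\}$. Let $U_j,U_j',U_j''$ be independent dithers for $\Lambda_T,\Lambda_Q',\Lambda_V$, known to all nodes.

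The messages are cosets $t_j\in\Lambda_T'/\Lambda_T$ for $j\in\mathcal J$, and $t_j=0$ for all other integers $j$. Node 1 sends
\[
X_1(j)=\sum_{k=0}^La_kT_{j-k},\qquad T_j=(t_j+U_j)\bmod\Lambda_T .
\]
After block $j$, Node 2 computes
\[
\widehat Y_j=Q_{\Lambda_Q'}(Y_2(j)+U_j')-U_j'=Y_2(j)+E_q(j).
\]
For $j\in\mathcal J$ it maps the coset of $\widehat Y_j+U_j'$ modulo $\Lambda_Q$ injectively to $v_{j+1}\in\Lambda_V'/\Lambda_V$. All other $v_j$ are zero. Node 2 is silent in the first $L$ blocks, and afterwards sends
\[
X_2(j)=\sum_{k=1}^Lg_k\widehat Y_{j-k}+\sum_{k=0}^Lf_kV_{j-k},\qquad V_j=(v_j+U_j'')\bmod\Lambda_V .
\]
Each of $T_j,V_j,E_q(j)$ involves a fresh dither. By the Crypto lemma, each is uniform on its Voronoi cell given everything generated before it. These vectors and the channel noises are therefore mutually independent, and \eqref{eq:model} holds blockwise for $L<j\le B$.

A node stops transmitting if its next block would violate its power constraint. Node 2 also stops if $\|\widehat Y_j\|^2>2n(P_1+M)$. By the mixed noise property, these events have vanishing probability.

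For given dithers, the number of admissible values of $\widehat Y_j$ is at most $e^{K'n}$, with $K'$ independent of $B$. Indeed, by Markov's inequality at least half of each quantization cell lies within $\sqrt{3nD}$ of its center, and a comparison of volumes gives the claim. After block $B$ the source is silent, and the relay sends the $3L+1$ vectors $\widehat Y_j$ with $j\notin\mathcal J$ by a point-to-point lattice code \cite{EZ}. This takes $B_0$ more blocks, with $B_0$ independent of $B$.

{\bf Decoding.} Node 3 first decodes these $3L+1$ vectors. It then makes three passes over $j\in\mathcal J$, each in increasing order.
\begin{enumerate}
\item It applies the first estimator to $V_{j+1}$ and rounds to the nearest point of $\Lambda_V'+U''_{j+1}$. (If $e_Q<D$, it knows $V_{j+1}$ already.)
\item It now knows the translate of $\Lambda_Q$ that contains $\widehat Y_j$. It applies the second estimator and rounds to that translate.
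\item It applies the third estimator to $T_j$ and rounds to $\Lambda_T'+U_j$. This gives $t_j$.
\end{enumerate}
All estimation windows lie in blocks $L+1,\dots,B$. When an estimator is fed the true earlier vectors, its error is mixed noise with limiting power at most $e_V+\epsilon$, $e_Q+\epsilon$ or $e_T+\epsilon$, respectively. This is below the second moment of the lattice used for rounding. A union bound over the first wrong decision shows that all decisions are correct with probability tending to $1$.

Fix values of the dithers for which this remains true. The relay's word is a function of $\widehat Y_1,\dots,\widehat Y_B$ with at most exponentially many values, and Node 3 recovers it. The code is therefore digital. Its rate tends to $\frac{B-3L-1}{B+B_0}\cdot\frac12\log\frac1{e_T+2\epsilon}$. Letting $B\to\infty$ and then $\epsilon\to0$ proves the theorem. \hfill$\square$

\medskip
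{\bf Remarks.} The choice $G=0$, $\Phi_1=P_1$, $\Phi_V=P_2$ and $\kappa\downarrow\kappa_0$ recovers \cite[Thm.~2]{SD11}. If instead $\Phi_V=0$, then $e_V=1$ and $e_Q<D$. The relay then only quantizes and filters in the $B$ main blocks, and sends no bin index.

\section{An upper bound for digital relaying}
\label{sec:conv}

{\bf Problem statement.} We first ask how much a finite description of $X+Z_2$ can add to the direct observation $X+Z_3$. For $0<t<N_2$, split $Z_2=Z'+Z''$ into independent white Gaussian vectors of variances $t$ and $N_2-t$, and put $O=X+Z'$. We will need the condition
\begin{equation}
\Big(1+\frac{\kappa t}{N_2-t}\Big)\Big(1+S_{12}\frac{2N_2-t}{t}\Big)\le S_{13}.
\label{eq:t}
\end{equation}
With $x=(N_2-t)/t$, the left side is $(1+\kappa/x)(1+S_{12}+2xS_{12})$. Minimizing over $x>0$ shows that a suitable $t$ exists if and only if
\begin{equation}
\sqrt{S_{13}}\ge\sqrt{1+S_{12}}+\sqrt{2\kappa S_{12}} .
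\label{eq:region}
\end{equation}

\begin{thm}
\label{thm:quant}
Let $X\in\mathbb R^n$ be independent of the noises, take finitely many values, and satisfy $E\|X\|^2\le nP_1$. Let $U$ be a finite-valued function of $X+Z_2$ with $H(U|X)\le\frac n2\log\frac1\kappa$, where $0<\kappa\le1$. If \eqref{eq:t} holds, then
\[
I(X;X+Z_3,U)\le\frac n2\log(1+\gamma(\kappa)P_1)+h(O)-\frac n2\log\big(2\pi e(P_1+t)\big).
\]
\end{thm}

In the proof we write $P=P_1$, $N=N_2$ and $\gamma=\gamma(\kappa)$. The left side depends only on the joint law of $(X,U,Z_3)$, so we are free to correlate $Z_3$ with $Z'$.

\medskip
{\bf The cost of the description.} Discard values of $U$ that have probability zero. Then $f_u(o)=\Pr\{U=u\mid O=o\}$ is positive and smooth. Define
\[
v=\nabla\log f_U(O)=\frac{E[Z''\mid O,U]}{N-t},\qquad J=\frac1nE\|v\|^2,\qquad h(Z'\mid X,U)=\frac n2\log(2\pi et\alpha).
\]
Since $(X,Z')-O-U$ is a Markov chain,
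\begin{equation}
E[v\mid X,Z']=0 .
\label{eq:mean}
\end{equation}
We have $H(U|X)=I(Z';U|X)+I(Z'';U|O)$. The first term equals $-\frac n2\log\alpha$. The error in estimating $Z''$ from $(O,U)$ has power $(N-t)(1-(N-t)J)$, so the second term is at least $-\frac n2\log(1-(N-t)J)$. Therefore
\begin{equation}
J\le\frac{1-\kappa/\alpha}{N-t}.
\label{eq:J}
\end{equation}

{\bf A transport step.} Given $(X,U)=(x,u)$, the density $p(z)$ of $Z'$ is proportional to $e^{-\|z\|^2/2t}f_u(x+z)$. Thus $-\nabla\log p(Z')=Z'/t-v$. Let $\Gamma_i$ be the standard normal quantile of the conditional distribution function of $Z_i'$ given $(Z'_1,\dots,Z'_{i-1},X,U)$, evaluated at $Z'_i$. Then $\Gamma$ is a standard Gaussian vector independent of $(X,U)$.

Let $d_i=\partial\Gamma_i/\partial z_i>0$. The change of variables formula gives $\sum_iE\log d_i=-\frac n2\log(t\alpha)$. Integration by parts, in $\Gamma_i$ and in $z_i$ respectively, gives
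\[
E[\Gamma_iZ_i']=E[1/d_i],\qquad E[\Gamma_i(Z_i'/t-v_i)]=E[d_i].
\]
To justify this, note that all factors on the left are square integrable, so the boundary terms vanish along a suitable sequence. The derivatives are positive, so monotone convergence applies. Jensen's inequality now yields
\begin{equation}
\frac1nE[\Gamma\cdot Z']\ge\sqrt{t\alpha},\qquad \frac1nE[\Gamma\cdot(Z'/t-v)]\ge\frac1{\sqrt{t\alpha}} .
\label{eq:transport}
\end{equation}
The first of these is the inequality used in \cite{BWO}. The second follows the transport proof of the logarithmic Sobolev inequality \cite{CE}.

By \eqref{eq:mean}, $E\|Z'/t-v\|^2=n(1/t+J)$. Cauchy-Schwarz in the second inequality of \eqref{eq:transport} therefore gives $1/\alpha\le1+tJ$. Together with \eqref{eq:J}, this implies
\[
\alpha\ge\alpha_0:=1-(1-\kappa)t/N .
\]

{\bf Coupling the direct link.} Put $c=N_3\alpha_0$, $\theta=N_3\sqrt{\alpha_0/t}$ and $\beta=(P+c)/(P+t)$. Since $N-t+\kappa t=N\alpha_0$, condition \eqref{eq:t} reads $c\,[N(P+t)+P(N-t)]\le Pt(N-t)$. Equivalently,
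\begin{equation}
\frac{N_3}{t}+\frac{\kappa N_3}{N-t}\le\frac{P(t-c)}{t(P+t)}=\beta-\frac ct .
\label{eq:t2}
\end{equation}
In particular $c<t$, so $\nu:=N_3-\theta^2=N_3(t-c)/t$ is positive. Let $\Gamma'$ be a standard Gaussian vector independent of everything else, and let
\[
Y^*=X+\theta\Gamma+\sqrt\nu\,\Gamma' .
\]
Then $(X,U,Y^*)$ has the same law as $(X,U,X+Z_3)$. Since $\Gamma$ is a function of $(X,O,U)$,
\begin{equation}
I(X;Y^*,U)\le I(X;O)+I(X;Y^*\mid O,U)\le h(O)-\frac n2\log(2\pi et)+\frac n2\log\frac{\mathcal E}{\nu},
\label{eq:I}
\end{equation}
where $\mathcal E=\frac1nE\|Y^*-\beta O+cv\|^2$.

{\bf Bounding the residual.} The vector $X$ is uncorrelated with $\Gamma,\Gamma',Z'$ and $v$. Also $Z'$ is uncorrelated with $v$. Hence
\[
\mathcal E\le(1-\beta)^2P+N_3+\beta^2t+c^2J-\frac{2\theta}nE\Big[\Gamma\cdot\Big(\big(\beta-\tfrac ct\big)Z'+c\big(Z'/t-v\big)\Big)\Big].
\]
Let $y=\sqrt{\alpha/\alpha_0}\ge1$. By \eqref{eq:J} and \eqref{eq:transport},
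\[
\mathcal E\le\ell(y):=(1-\beta)^2P+N_3+\beta^2t+\frac{c^2-cN_3\kappa/y^2}{N-t}-2c\Big(\beta-\frac ct\Big)y-\frac{2cN_3}{ty}.
\]
The function $\ell$ is concave on $y>0$, and \eqref{eq:t2} says that $\ell'(1)\le0$. Thus $\mathcal E\le\ell(1)$. Using $(c-N_3\kappa)/(N-t)=(N_3-c)/t$ and $t-c=N_3(t\gamma-1)$, we find
\[
\ell(1)=(1-\beta)^2P+t\Big(\beta-\frac ct\Big)^2+\nu=\frac{P(t-c)^2}{t(P+t)}+\nu=\nu\,\frac{t(1+\gamma P)}{P+t}.
\]
Substituting in \eqref{eq:I} proves Theorem \ref{thm:quant}. \hfill$\square$

\medskip
On the full-duplex channel the two inputs may be correlated. Correlation requires a predictable source, and predictability lowers the term $h(O)$ in Theorem \ref{thm:quant}. This gives the following bound.

\begin{thm}
\label{thm:conv}
Suppose that $t$ satisfies \eqref{eq:t} with $\kappa=\kappa_0$, and let $k=\sqrt{(P_1+t)P_2}/N_3$. Then
\[
\Cd\le\frac12\log(1+S_{12}+S_{13})-\frac12\log\min_{0\le\rho<1}\left[\frac1{1-\rho^2}+\frac{S_{12}}{1+S_{13}+S_{23}+2\rho k}\right].
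\]
\end{thm}

The value $\rho=0$ gives $\RCF$. It therefore suffices to consider digital codes that achieve a rate $R>\RCF$. Write $X=X_1^n$ and $U=X_2^n$.

\medskip
{\bf Predictability and correlation.} Let $\widehat X_i=E[X_i\mid O^{i-1}]$ and $\mu(O)=E[U\mid O]$, and define
\[
\rho_n^2=\frac{E\|\widehat X\|^2}{n(P_1+t)},\qquad q_n=\frac1nE\|\mu(O)\|^2\le P_2,\qquad \kappa_n=e^{-2H(U|X)/n}.
\]
Pass to a subsequence on which $(\rho_n,q_n,\kappa_n)\to(\rho,q,\kappa)$. Note that $\rho^2\le P_1/(P_1+t)<1$. The chain rule and the Gaussian entropy bound give
\begin{equation}
h(O)\le\frac n2\log\big(2\pi e(P_1+t)(1-\rho_n^2)\big).
\label{eq:hO}
\end{equation}
The symbol $U_i$ depends only on the first $i-1$ coordinates of $O$ and $Z''$, and $Z''$ is independent of $(X,O)$. So $E[U_i\mid X,O]=\mu_i(O)$ is a function of $O^{i-1}$, and
\begin{equation}
E[X\cdot U]=E[\widehat X\cdot\mu(O)]\le n\rho_n\sqrt{(P_1+t)q_n}.
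\label{eq:corr}
\end{equation}

{\bf Two rate constraints.} By Fano's inequality, $nR\le I(X;Y_3^n)+o(n)$. The output $Y_3^n$ is a function of $(X+Z_3,U)$. Condition \eqref{eq:t} is preserved when $\kappa$ decreases, so Theorem \ref{thm:quant} applies with $\min(\kappa_n,\kappa_0)$. With \eqref{eq:hO}, it gives
\[
e^{2R}\le(1-\rho^2)\big(1+\gamma(\min(\kappa,\kappa_0))P_1\big).
\]
Since $R>\RCF$, \eqref{eq:CF} forces $\kappa<\kappa_0$. Hence
\begin{equation}
e^{2R}\le(1-\rho^2)(1+S_{12}+S_{13}-\kappa S_{12}).
\label{eq:R1}
\end{equation}
On the other hand, by \eqref{eq:dig},
\begin{equation}
I(X;Y_3^n)=I(X,U;Y_3^n)-I(U;Y_3^n\mid X)=h(Y_3^n)-\frac n2\log\frac{2\pi eN_3}{\kappa_n}+o(n).
\label{eq:mac}
\end{equation}
Let $k_q=\sqrt{(P_1+t)q}/N_3$. Bounding $h(Y_3^n)$ through its power and \eqref{eq:corr} gives $e^{2R}\le\kappa(1+S_{13}+S_{23}+2\rho k_q)$. Eliminating $\kappa$ between this and \eqref{eq:R1}, we obtain
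\begin{equation}
e^{2R}\left[\frac1{1-\rho^2}+\frac{S_{12}}{1+S_{13}+S_{23}+2\rho k_q}\right]\le1+S_{12}+S_{13}.
\label{eq:both}
\end{equation}
Since $k_q\le k$, Theorem \ref{thm:conv} follows. \hfill$\square$

\medskip
{\bf Remarks.} If $E[X\cdot U]\le0$, the same proof gives \eqref{eq:both} with $k_q=0$. Under the hypothesis of Theorem \ref{thm:conv}, a digital code can therefore exceed $\RCF$ only by correlating the two inputs. Non-Gaussian codebooks and better quantizers do not suffice.

\section{Optimality of the lattice scheme among digital codes}
\label{sec:opt}

\begin{thm}
\label{thm:main}
Fix $P_1,P_2>0$ and $r>1$ such that
\begin{equation}
\sqrt r>1+\sqrt{\frac{2(r+1)P_1}{(r+1)P_1+rP_2}} .
\label{eq:r}
\end{equation}
Let $N_2=rN_3$ and
\[
\psi(\rho)=\frac1{1-\rho^2}+\frac{P_1}{r(P_1+P_2+2\rho\sqrt{P_1P_2})}.
\]
Then, as $N_3\to0$,
\begin{equation}
\Cd=\frac12\log\Big(\frac{P_1}{N_2}+\frac{P_1}{N_3}\Big)-\frac12\log\min_{0\le\rho<1}\psi(\rho)+o(1),
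\label{eq:main}
\end{equation}
and the lattice scheme of Theorem \ref{thm:ach} achieves this rate. Moreover, $\Cd-\RCF\to\frac12\log(\psi(0)/\min\psi)>0$.
\end{thm}

Condition \eqref{eq:r} holds for all powers if $r\ge3+2\sqrt2$. It holds for any $r>1$ once $P_2/P_1$ is large enough.

\medskip
{\bf Converse.} As $N_3\to0$, we have $S_{12}\to\infty$ and $\kappa_0\to(r+1)P_1/((r+1)P_1+rP_2)$. So \eqref{eq:r} implies \eqref{eq:region} with $\kappa=\kappa_0$ for small $N_3$. Since $t<N_2\to0$, the bracket in Theorem \ref{thm:conv} tends to $\psi(\rho)$ uniformly in $\rho$. This proves the upper bound in \eqref{eq:main}.

{\bf Choice of the filters.} We have $\psi'(0)<0$ and $\psi(\rho)\to\infty$ as $\rho\to1$. So $\psi$ has a minimizer $\rho\in(0,1)$. Put
\[
\sigma^2=(1-\rho^2)P_1,\qquad \Pi=P_1+P_2+2\rho\sqrt{P_1P_2},\qquad \lambda=\frac{\sigma}{\sqrt\Pi}<1,\qquad w=\frac{\rho\sqrt{P_1}}{\rho\sqrt{P_1}+\sqrt{P_2}} .
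\]
With $z=e^{-i\omega}$, let
\[
W=\frac{(1/\lambda-\lambda)z}{1+\lambda z},\qquad\text{so that}\qquad 1+W=\frac{1+z/\lambda}{1+\lambda z},\qquad 1+wW=\frac{1+\zeta z}{1+\lambda z},
\]
where $\zeta=\lambda+w(1/\lambda-\lambda)$. The filter $1+W$ is all-pass, with modulus $1/\lambda$. (All-pass filters play a similar role in feedback coding \cite{Kim}.)

The equation $\psi'(\rho)=0$ reads $\rho\sqrt{P_1/P_2}=\lambda^4/r$. Hence $w/(1-w)=\lambda^4/r<\lambda$, which is equivalent to $\zeta<1$. So $1+wW$ has a causal, stable inverse, and $\av{\log|1+wW|^2}=0$. Choose
\[
\Phi_1=\sigma^2|1+wW|^2,\qquad G_0=\frac{(1-w)W}{1+wW},\qquad \Phi_V=0 .
\]
The filter $G_0$ is strictly causal and stable. Since $\av W=0$,
\[
\sigma^2\av{|W|^2}=\Pi-\sigma^2=(\rho\sqrt{P_1}+\sqrt{P_2})^2 .
\]
It follows that
\[
\av{\Phi_1}=P_1,\qquad \av{|G_0|^2\Phi_1}=P_2,\qquad |1+G_0|^2\Phi_1=\Pi,\qquad \av{\log\Phi_1}=\log\sigma^2 .
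\]

{\bf Achieved rate.} Let $\kappa^*$ solve $\sigma^2(1+(1-\kappa^*)/r)=\kappa^*\Pi$. Then $0<\kappa^*<1$, and both sides equal $P_1(1+1/r)/\psi(\rho)$.

Fix $\kappa\in(\kappa^*,1)$, so that $M\to0$ with $N_3$. Let $G=\xi G_0$, where $\xi<1$ is chosen to meet the relay's power constraint with equality. Then $\xi\to1$ and $\Phi_3\to\Pi$ uniformly. Also $\Phi_1$ is bounded away from zero. The two sides of \eqref{eq:cond} are therefore
\[
\log\frac{\sigma^2(1+(1-\kappa)/r)}{N_3}+o(1)\qquad\text{and}\qquad\log\frac{\kappa\Pi}{N_3}+o(1).
\]
So \eqref{eq:cond} holds for small $N_3$. Applying Theorem \ref{thm:ach} and letting $\kappa\downarrow\kappa^*$ gives the lower bound in \eqref{eq:main}. Finally, by \eqref{eq:CF}, $\RCF$ has the expansion \eqref{eq:main} with $\psi(0)$ in place of $\min\psi$. \hfill$\square$

\medskip
{\bf Remarks.} The gain over CF is small. For $P_1=P_2$ and $r=5$, the limiting gains over direct transmission are about $0.0435$ nats for CF, $0.0445$ for $\Cd$, and $0.0912$ for the cut-set bound.

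The upper bound in \eqref{eq:main} also holds for {\it all} codes if the relay's symbols lie in a fixed finite alphabet. Without \eqref{eq:dig}, the bound of Theorem \ref{thm:conv} grows by at most $\eta=\limsup\frac1nH(U\mid X,Y_3^n)$. Symbol-by-symbol detection of $U$ from $Y_3^n-X$, with Fano's inequality, shows that $\eta\to0$ as $N_3\to0$, uniformly over codes.

We next keep the SNR of the direct link fixed.

\begin{thm}
\label{thm:cubic}
In each case below, the remaining parameters are fixed and positive.
\begin{enumerate}
\item[(a)] If $S_{13}>1$, then $\Cd-\RCF=\Theta(N_2^{-3})$ as $N_2\to\infty$.
\item[(b)] If $S_{13}>1+S_{12}$, then $\Cd-\RCF=\Theta(P_2^{-3})$ as $P_2\to\infty$.
\end{enumerate}
In both cases the lattice scheme of Theorem \ref{thm:ach} attains a gain of the stated order.
\end{thm}

Write $s=1/N_2$ in case (a) and $s=1/P_2$ in case (b). Implied constants depend only on the fixed parameters.

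\medskip
{\bf Achievability.} For $g>0$ and $0<\delta\le\frac14$, put $P_2'=P_2+2g\delta P_1$. Let $\kappa$ be the value of $\kappa_0$ at relay power $P_2'$, and choose
\[
\Phi_1=P_1(1+2\delta\cos\omega),\qquad G=ge^{-i\omega},\qquad \Phi_V=P_2'-2(\delta P_1+g\Phi_1)\cos\omega-g^2(\Phi_1+M).
\]
The powers are then $P_1$ and $P_2$, and $\Phi_3=P_1+P_2'+N_3$ is constant. Condition \eqref{eq:cond} follows from \eqref{eq:CF} and the strict form of Jensen's inequality. We have $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Provided that $\Phi_V\ge0$, the scheme therefore achieves every rate below
\[
\RCF(P_2+2g\delta P_1)-\delta^2 ,
\]
where $\RCF$ is viewed as a function of the relay power. Its derivative is
\[
\frac{S_{12}}{2N_3(1+S_{13}+S_{23})(1+S_{12}+S_{13}+S_{23})}.
\]
In case (a) this is $\Theta(s)$ and $M=\Theta(1/s)$, and we take $g=\epsilon s^{1/2}$. In case (b) it is $\Theta(s^2)$ and $M=\Theta(1)$, and we take $g=\epsilon s^{-1/2}$. In both cases let $\delta=\epsilon^2s^{3/2}$. For a small fixed $\epsilon$ and all small $s$, we have $\Phi_V\ge0$. The gain is at least $(c_1\epsilon^3-\epsilon^4)s^3$, with $c_1>0$ independent of $\epsilon$. Taking $\epsilon<c_1$ proves both lower bounds.

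{\bf Converse in case (b).} Let $m=1+S_{13}+S_{23}$. The bracket in \eqref{eq:both} is at least
\[
1+\rho^2+\frac{S_{12}}m-\frac{2\rho k_qS_{12}}{m^2}\ \ge\ 1+\frac{S_{12}}m-\Delta,\qquad \Delta=\Big(\frac{k_qS_{12}}{m^2}\Big)^2 .
\]
So whenever \eqref{eq:both} applies and $\Delta<1$,
\begin{equation}
R-\RCF\le-\tfrac12\log(1-\Delta).
\label{eq:Delta}
\end{equation}
In case (b), $\kappa_0\to0$, so \eqref{eq:region} holds with $\kappa=\kappa_0$ for small $s$. Since $k_q^2=O(1/s)$ and $m=\Theta(1/s)$, we get $\Delta=O(s^3)$.

{\bf Converse in case (a).} Fix $t$ with $1+2P_1/t<S_{13}$. Then \eqref{eq:t} holds for all $\kappa\le1$ once $s$ is small. Here $\Delta=O(qs^2)$. By \eqref{eq:Delta}, it remains to show that $q=O(s)$ for digital codes of rate $R>\RCF$. We keep the notation of the proof of Theorem \ref{thm:conv}, and pass to a further subsequence on which $\frac1nE\|E[X|U]\|^2\to\chi$. We need three facts.

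\begin{itemize}
\item Since $e^{2R}\ge1+S_{13}$, inequality \eqref{eq:R1} gives $\rho^2=O(s)$.
\item The identity $I(X;X+Z_3,U)=I(X;U)+I(X;X+Z_3\mid U)$ gives $e^{2R}\le(1+S_{12})(1+(P_1-\chi)/N_3)$. Hence $\chi=O(s)$.
\item Let $\Sigma=P_1+P_2+N_3$. Since $\kappa<\kappa_0$ and $R>\RCF$, equations \eqref{eq:CF} and \eqref{eq:mac} give $\liminf\frac1nh(Y_3^n)\ge\frac12\log(2\pi e\Sigma)$.
\end{itemize}

Draw $O'$ from the conditional law of $O$ given $U$, conditionally independently of everything else. Then
\[
I(O';Y_3^n)\le I(O';U)=I(O;U)\le\frac n2\log\Big(1+\frac{P_1+t}{N_2-t}\Big).
\]
Also $E\|U-\mu(O')\|^2\le n(P_2-q_n)$ and $E[X\cdot\mu(O')]=E\big[E[X|U]\cdot\mu(O')\big]$. By \eqref{eq:corr} and Cauchy-Schwarz,
\[
\limsup\frac1nE\|Y_3^n-\mu(O')\|^2\le\Sigma-q+2\sqrt q\,\big(\rho\sqrt{P_1+t}+\sqrt\chi\big).
\]
Now use $h(Y_3^n)\le I(O';Y_3^n)+h(Y_3^n-\mu(O'))$ and the three facts. They give
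\[
\Sigma\le(1+O(s))\big(\Sigma-q+O(\sqrt{sq})\big),
\]
and hence $q=O(s)$. \hfill$\square$

\section{Conclusion}

A relay that filters its lattice-quantized observations transmits coherently with the source without decoding. Under condition \eqref{eq:r}, this scheme achieves the high-SNR capacity of digital relaying, which lies strictly above the classic CF rate. In the two regimes of Theorem \ref{thm:cubic}, CF is optimal among digital codes through second order, and the scheme attains the order of the remaining gain. Our converse relies on the recoverability of the relay's codeword. Whether an analog relay can exceed \eqref{eq:main} remains open, as does the value of $\Cd$ at high SNR when \eqref{eq:r} fails.

\end{document}
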